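# A Short Error Analysis of Unfolded Euler and Trapezoid LADMM Networks, with a Correction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of An, Yue, Liu, Shang and Liu [1, Theorem 1] concerns two unfolded Linearized ADMM (LADMM) schemes for a system of differential equations (DEs). It gives local and global errors $O(h^2)$ and $O(h)$ for the Euler scheme, and $O(h^3)$ and $O(h^2)$ for the implicit Trapezoid scheme. We show that, with errors measured against the solution of these DEs, **the Trapezoid claim is false, so the theorem cannot be proved at full strength**. Both schemes are first order, and a scalar example shows that the Trapezoid scheme can do no better. We then prove all four claimed bounds, for the unmodified schemes, against a different reference in which each subproblem is integrated exactly. Every upper bound follows from one contraction estimate. We also prove the convergence theorem of [1] from a single inequality, with explicit parameters.

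## KEYWORDS

unfolded LADMMs, differential equations, order of accuracy, non-expansive maps

## 1 INTRODUCTION

Many inverse problems take the form
$$\min_{x\in\mathbb R^d,\;y\in\mathbb R^m} f(x)+g(y)\quad\text{s.t.}\quad Ax+y=b, \tag{1}$$
where $f$ and $g$ are real-valued convex functions. An unfolded LADMM network turns each iteration for Problem (1) into a layer with learnable parameters. An et al. [1] model such layers on the Euler and trapezoid rules. Their Theorem 1 asserts that the second choice gains one order of accuracy when $\nabla f,\nabla g$ are Lipschitz and the activations are non-expansive.

The main text of [1] does not define the errors in that theorem. The lemmas preceding it point to the solution of the limiting DEs as the reference, whereas its Section 5.2 speaks of trajectories of the $x$- and $y$-subproblems. This raises two questions:

1. Is the Trapezoid scheme a second-order method for the limiting DEs?
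2. In what sense is it more accurate than the Euler scheme, and how simply can this be proved?

**Our Contributions:**

- We answer Question 1 negatively. Both schemes are first order (Theorem A), and both Trapezoid bounds fail already for $f=g=0$ (Theorem B).
- We prove all four bounds against exactly integrated subproblems (Theorem C). The proof subtracts two matrices, and needs neither second derivatives of $f,g$ nor a rank condition on $A$. The definition of this reference is ours.
- We give a modified scheme that is second order for the DEs under extra smoothness (Proposition D), and a short proof of the convergence result [1, Theorem 2] (Theorem E).

All proofs are in the Appendix. The appendix of [1] was not available to us, so we make no line-by-line comparison with it. Our results do not concern the experiments in [1].

## 2 RELATED WORKS

**Splitting Methods and DEs.** França, Robinson and Vidal [2] identify ADMM and other proximal splittings as first-order integrators. Chen, He and Tai [3, Lemma 4.2 and Theorem 4.5] prove first-order accuracy for networks with resolvent activations. Their result is the closest to Theorem A, and they also use identity (8) below.

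**Unfolded Networks.** Xie et al. [4] prove that convergent parameters exist for Differentiable LADMM, using three preparatory lemmas. The convergence analysis of [1] is based on theirs. Kong et al. [5] apply higher-order numerical methods to other unfolded networks.

**Numerical DEs.** Lemma 1 is a version of the classical argument that consistency and stability imply convergence [6]. Solving a linear part exactly while freezing the nonlinear part is the idea behind exponential integrators [7].

**Proximal ADMM.** For the parameters of Section 4, the Trapezoid scheme is a proximal ADMM. The weighted-distance argument used there is standard [8, 9], and we only specialize it.

## 3 ERROR BOUNDS FOR UNFOLDED LADMMS

Write $z=(x,y,\lambda)$, $r(z)=Ax+y-b$, and $\Delta z_k=z_{k+1}-z_k$. Fix $A,W,b$, an initial point $z_0$ and a time $T>0$, and use $K=\lfloor T/h\rfloor$ layers. The parameters $\theta_k,\eta_k,\beta_k$ lie in a fixed compact subset of $(0,\infty)$. In all $O(\cdot)$ statements, $h$ is sufficiently small and the constants are independent of $h$ and $k$. *Smooth* means having a Lipschitz gradient.

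Let $z_{k+1}=S_k(z_k)$ be a scheme, and let $w_0=z_0,w_1,\dots,w_K$ be a reference sequence. The *local error* is $\max_k\|S_k(w_k)-w_{k+1}\|$, and the *global error* is $\max_k\|z_k-w_k\|$.

### 3.1 A Common Form for the Schemes

Following [1], put
$$F_k(x)=-W^\top(\lambda_k/\beta_k+Ax+y_k-b),\qquad G_k(y)=-(\lambda_k/\beta_k+Ax_{k+1}+y-b).$$
For matrices $P,Q$ and non-expansive activations $\mathcal F_f,\mathcal G_g$, all of which may depend on $h$ and $k$, consider the layer
$$\begin{cases}
x_{k+1}=\mathcal F_f\big(x_k+\frac{h\beta_k}{\theta_k}F_k(x_k+P\Delta x_k)\big),\\[2pt]
y_{k+1}=\mathcal G_g\big(y_k+\frac{h}{\eta_k}G_k(y_k+Q\Delta y_k)\big),\\[2pt]
\lambda_{k+1}=\lambda_k+h\beta_k\,r(z_{k+1}).
\end{cases}\tag{2}$$
The **Euler scheme** [1, (6)] has $P=0$, $Q=0$. Since $F_k,G_k$ are affine, the **Trapezoid scheme** [1, (8)] has $P=I/2$, $Q=I/2$.

We call the activations *proximal* if $\mathcal F_f=\operatorname{prox}_{hf/\theta_k}$ and $\mathcal G_g=\operatorname{prox}_{hg/\eta_k}$. Here $\operatorname{prox}_\varphi(v)=\arg\min_u\{\varphi(u)+\frac12\|u-v\|^2\}$, which is non-expansive for convex $\varphi$.

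Collecting the three lines of (2) gives $z_{k+1}=\Psi_k(z_k,z_{k+1})$, where
$$\Psi_k(z,z')=N_k\big(z+hV_k(z)+hC_k(z'-z)\big), \tag{3}$$
the map $N_k=(\mathcal F_f,\mathcal G_g,\mathrm{id})$ acts blockwise, and
$$V_k(z)=\begin{pmatrix}-\theta_k^{-1}W^\top(\lambda+\beta_kr(z))\\ -\eta_k^{-1}(\lambda/\beta_k+r(z))\\ \beta_kr(z)\end{pmatrix},\qquad
C_k=\begin{pmatrix}-\frac{\beta_k}{\theta_k}W^\top AP&0&0\\ -\eta_k^{-1}A&-\eta_k^{-1}Q&0\\ \beta_kA&\beta_kI&0\end{pmatrix}.$$
The two schemes therefore differ only in $C_k$.

**Lemma 1 (Defects control errors).** *In (3), let $N_k$ be any non-expansive maps, $V_k$ any $L$-Lipschitz maps, and $C_k$ any matrices with $\|C_k\|\le L$. Suppose $hL\le1/2$. Then $z'=\Psi_k(z,z')$ has a unique solution $S_k(z)$, and for all $z,z'$,*
$$\|S_k(z)-z'\|\le2\|\Psi_k(z,z')-z'\|. \tag{4}$$
*If all the defects $\|\Psi_k(w_k,w_{k+1})-w_{k+1}\|$ of a reference sequence are at most $\delta$, then the local error is at most $2\delta$ and the global error is at most $2Te^{6LT}\delta/h$.*

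For uniformly bounded $P,Q$, the lemma applies to (2) with $L$ independent of $h$ and $k$. It remains only to estimate defects.

### 3.2 Euler Scheme and DEs

Let $f,g$ be smooth, and put $D_k(z)=(\nabla f(x)/\theta_k,\nabla g(y)/\eta_k,0)$. Define $V,D$ like $V_k,D_k$, using fixed parameters $\theta,\eta,\beta>0$. The DEs [1, (7)] are
$$\dot Z=V(Z)-D(Z),\qquad Z=(X,Y,\Lambda),\quad Z(0)=z_0. \tag{5}$$
To accommodate non-smooth functions, [1] writes (5) with the Moreau envelopes of $f$ and $g$. These are smooth and convex, and may be substituted for $f,g$ throughout this section.

**Theorem A (First-order accuracy).** *Let $f,g$ be smooth and the activations proximal. Put $\varepsilon=\max_k(|\theta_k-\theta|+|\eta_k-\eta|+|\beta_k-\beta|)$. Against $w_k=Z(kh)$, both schemes have local error $O(h^2+h\varepsilon)$ and global error $O(h+\varepsilon)$.*

For constant parameters, and more generally for $\varepsilon=O(h)$, this gives the Euler half of [1, Theorem 1]. Proximal activations are the setting in which [1] derives (5). Some such link to $f,g$ is necessary, since even the zero map is non-expansive.

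### 3.3 Trapezoid Scheme

#### 3.3.1 The Trapezoid scheme is not second order for the DEs

**Theorem B (Counterexample).** *Take $d=m=1$, $A=W=1$, $b=0$, $f=g=0$, identity activations, and $z_0=(0,0,1)$. Set $\theta_k,\eta_k,\beta_k,\theta,\eta,\beta$ equal to $1$. For $0<h\le1$ and every $k$, the Trapezoid scheme satisfies*
$$\max\{|x_k-X(kh)|,\ |y_k-Y(kh)|\}\ \ge\ \tfrac h2\,e^{-kh}\,|\sin kh|.$$

At $k=1$ the right side is asymptotic to $h^2/2$, so the local error is not $O(h^3)$. At $kh=1$ it exceeds $0.15h$, so the global error is not $O(h^2)$.

The example satisfies every hypothesis of Theorem 1, Lemmas 1–2 and Assumption 1 of [1]. In particular, the proximal operator of the zero function is the identity at every scale, and its Moreau envelopes vanish.

**Remark 1.** Layer-dependent parameters that tend to $1$ cannot restore the local bound. If $x_1,y_1$ are accurate to $O(h^3)$, then $\lambda_1=1+h\beta_0(x_1+y_1)=1-2h^2+o(h^2)$. But $\Lambda(h)=1-h^2+O(h^3)$, by the solution in Appendix A.3.

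**Remark 2.** Freezing only the other two variables in the reference does not suffice either. Change the example to $f(x)=x^2/2$ with its proximal activation, and freeze $Y=0$, $\Lambda=1$. Then $\dot X=-1-2X$, so $X(h)=-h+h^2+O(h^3)$. The scheme gives $x_1=-h/(1+3h/2)=-h+\frac32h^2+O(h^3)$.

#### 3.3.2 Where the Trapezoid scheme gains an order

The two schemes apply different quadrature rules to $F_k$ and $G_k$. We compare them with the network that evaluates those integrals exactly.

In layer $k$, let $u$ solve
$$\dot u=\tfrac{\beta_k}{\theta_k}F_k(u)+p,\qquad u(0)=x_k,$$
where the constant vector $p$ is chosen so that $x_{k+1}:=u(h)$ satisfies
$$x_{k+1}=\mathcal F_f\Big(x_k+\frac{\beta_k}{\theta_k}\int_0^hF_k(u(s))\,ds\Big). \tag{6}$$
Define $y_{k+1}$ in the same way from $G_k/\eta_k$ and $\mathcal G_g$, and update $\lambda$ as in (2). We call this the *exactly integrated network*.

For smooth $f$ and a proximal activation, (6) says that $p=-\nabla f(x_{k+1})/\theta_k$. Thus $u$ solves the first equation of (5) with the parameters, $Y$, $\Lambda$ and $\nabla f$ frozen just as the two schemes freeze them.

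**Theorem C (Corrected precision theorem).** *For arbitrary non-expansive activations and small $h$, the exactly integrated network is uniquely defined. Let $w_k$ be its states, starting at $z_0$, and let $M=\max_k\|\Delta w_k\|/h$ be its speed. The errors against $w_k$ are:*

| Scheme | Local error | Global error |
|---|---|---|
| Euler | $O(Mh^2)$ | $O(Mh)$ |
| Trapezoid | $O(Mh^3)$ | $O(Mh^2)$ |

*Moreover, $M=O(1)$ whenever, for a constant $\kappa$ and all $k,z$,*
$$\|N_k(z)-z\|\le\kappa h(1+\|z\|). \tag{7}$$
*Condition (7) holds for proximal activations if each of $f,g$ is smooth or Lipschitz.*

This recovers the four exponents of [1, Theorem 1], with layer-dependent parameters. It also covers the $\ell_1$-norm, which is Lipschitz. The Trapezoid scheme reduces the quadrature error by one order, while the first-order error caused by freezing remains.

#### 3.3.3 A scheme that is second order for the DEs

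Let $\widehat N=(\operatorname{prox}_{hf/(2\theta)},\operatorname{prox}_{hg/(2\eta)},\mathrm{id})$.

**Proposition D.** *Let $f,g$ be smooth with locally Lipschitz Hessians. Against $Z(kh)$, the scheme*
$$z_{k+1}=\widehat N\Big(z_k+\tfrac h2\big[V(z_k)+V(z_{k+1})-D(z_k)\big]\Big)$$
*has local error $O(h^3)$ and global error $O(h^2)$.*

This is the classical trapezoid rule applied to all of (5). Unlike (2), it solves for the three variables simultaneously.

## 4 CONVERGENCE ANALYSIS

We now fix $h$ and let $k\to\infty$. No smoothness is assumed.

**Proof sketch:** Monotonicity of $\partial f$ and $\partial g$ shows that each layer decreases a weighted squared distance to any primal–dual solution by at least a sum of squares. This forces the iterates to converge.

**Assumption 1.** *The activations are proximal, $W=A$, $\beta_k=1$, $0<h\le1$, $\theta_k=\theta>h\|A\|^2/2$, and $\eta_k=\eta>h/2$.*

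**Theorem E (Convergence of the Trapezoid scheme).** *Suppose that Problem (1) has a solution and Assumption 1 holds. From any $z_0$, the Trapezoid scheme is well defined and converges to a solution of (1) together with a Lagrange multiplier.*

Theorem 2 of [1] asserts that convergent parameters exist in a set $\mathcal S(\epsilon)$, which its main text does not define. The corresponding set in [4] requires $\|W-A\|\le\epsilon$, positive parameters, and $\theta I-\beta W^\top A\succ0$. Our parameters meet these conditions for every $\epsilon\ge0$ once $\theta>\|A\|^2$.

## 5 CONCLUSIONS AND FUTURE WORK

The precision theorem of [1] is false as a statement about the limiting DEs. Its four bounds do hold against exactly integrated subproblems, and the Trapezoid scheme converges for explicit parameters. Whether the smaller quadrature error explains the gains observed in trained networks is left open.

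## REFERENCES

[1] W. An, Y. Yue, Y. Liu, F. Shang, and H. Liu. 2022. A Numerical DEs Perspective on Unfolded Linearized ADMM Networks for Inverse Problems. In *ACM Multimedia*. doi:10.1145/3503161.3547887.

[2] G. França, D. P. Robinson, and R. Vidal. Gradient flows and proximal splitting methods: A unified view on accelerated and stochastic optimization. arXiv:1908.00865.

[3] S. Chen, J. He, and X.-C. Tai. Unifying and Explaining Modern Neural Networks via Neural Flows and Operator Splitting. arXiv:2612.45944.

[4] X. Xie, J. Wu, G. Liu, Z. Zhong, and Z. Lin. 2019. Differentiable Linearized ADMM. In *ICML*, 6902–6911.

[5] L. Kong, W. Sun, F. Shang, Y. Liu, and H. Liu. 2022. HNO: High-Order Numerical Architecture for ODE-Inspired Deep Unfolding Networks. In *AAAI*.

[6] E. Hairer, S. P. Nørsett, and G. Wanner. 1993. *Solving Ordinary Differential Equations I*, 2nd ed. Springer.

[7] M. Hochbruck and A. Ostermann. 2010. Exponential integrators. *Acta Numerica* 19, 209–286.

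[8] B. He, L.-Z. Liao, D. Han, and H. Yang. 2002. A new inexact alternating directions method for monotone variational inequalities. *Mathematical Programming* 92, 103–118.

[9] W. Deng and W. Yin. 2016. On the global and linear convergence of the generalized alternating direction method of multipliers. *Journal of Scientific Computing* 66, 889–916.

[10] R. T. Rockafellar. 1970. *Convex Analysis*. Princeton University Press.

## APPENDIX

### A.1 Proof of Lemma 1

The map $\Psi_k(z,\cdot)$ is a contraction with factor $hL\le1/2$, so it has a unique fixed point $S_k(z)$. Inequality (4) follows from
$$\|S_k(z)-z'\|\le\tfrac12\|S_k(z)-z'\|+\|\Psi_k(z,z')-z'\|,$$
and it gives the local bound.

In its first argument, $\Psi_k$ is $(1+2hL)$-Lipschitz. Hence $S_k$ has Lipschitz constant at most $(1+2hL)/(1-hL)\le1+6hL$. The errors $e_k=\|z_k-w_k\|$ therefore satisfy
$$e_0=0,\qquad e_{k+1}\le(1+6hL)e_k+2\delta.$$
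Thus $e_k\le2k\delta e^{6LT}$, and $k\le T/h$ gives the global bound. ∎

### A.2 Proof of Theorem A

The optimality condition for a proximal operator gives
$$z=N_k\big(z+hD_k(z)\big)\quad\text{for every }z. \tag{8}$$
Apply (8) at $w_{k+1}$. By non-expansiveness, the defect is at most
$$\|\Delta w_k-hV_k(w_k)+hD_k(w_{k+1})-hC_k\Delta w_k\|.$$

The field $V-D$ is globally Lipschitz, so $Z$ exists on $[0,T]$ and $\dot Z$ is Lipschitz there. Hence $\Delta w_k=h(V-D)(w_k)+O(h^2)$, and in particular $\Delta w_k=O(h)$. Since the trajectory is bounded, we also have
$$V_k(w_k)=V(w_k)+O(\varepsilon),\qquad D_k(w_{k+1})=D(w_k)+O(h+\varepsilon).$$
The defect is thus $O(h^2+h\varepsilon)$, and Lemma 1 applies. ∎

### A.3 Proof of Theorem B

The DEs are $\dot X=\dot Y=-(\Lambda+X+Y)$ and $\dot\Lambda=X+Y$. Their solution is
$$X(t)=Y(t)=-e^{-t}\sin t,\qquad\Lambda(t)=e^{-t}(\cos t+\sin t).$$
With $s_k=\lambda_k+x_k+y_k$, the Trapezoid scheme reads
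$$\Delta x_k=-h\big(s_k+\tfrac12\Delta x_k\big),\qquad\Delta y_k=-h\big(s_k+\Delta x_k+\tfrac12\Delta y_k\big).$$
Subtracting gives $(1-\frac h2)\Delta x_k=(1+\frac h2)\Delta y_k$. Since $x_0=y_0=0$, it follows that $(1-\frac h2)x_k=(1+\frac h2)y_k$ for every $k$. Using $X=Y$, we obtain
$$(1-\tfrac h2)\big(x_k-X(kh)\big)-(1+\tfrac h2)\big(y_k-Y(kh)\big)=hX(kh).$$
The absolute value of the left side is at most twice the larger of the two errors. ∎

### A.4 Proof of Theorem C

*The reference also has the form (2).* Put $B=\frac{\beta_k}{\theta_k}W^\top A$ and
$$E(s)=\int_0^se^{-\tau B}\,d\tau=sI+O(s^2).$$
Since $\ddot u=-B\dot u$, we have $u(s)=x_k+E(s)\dot u(0)$. For small $h$, the matrix $E(h)$ is invertible, so choosing $p$ is equivalent to choosing $\Delta x_k=E(h)\dot u(0)$. The mean of $u$ over $[0,h]$ is $x_k+P^*\Delta x_k$, where
$$P^*=\Big(\frac1h\int_0^hE(s)\,ds\Big)E(h)^{-1}=\tfrac12I+O(h).$$
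As $F_k$ is affine, (6) is exactly the first line of (2) with $P=P^*$. The same computation with $B=I/\eta_k$ gives the second line with $Q^*=\frac12I+O(h)$. By Lemma 1, the reference is uniquely defined. Denote its matrix in (3) by $C_k^*$.

*The four bounds.* By non-expansiveness, the defect of the reference in a scheme with matrix $C_k$ is at most
$$h\,\|C_k-C_k^*\|\,\|\Delta w_k\|\le Mh^2\,\|C_k-C_k^*\|.$$
The last norm is $O(1)$ for the Euler scheme and $O(h)$ for the Trapezoid scheme. Lemma 1 now gives the table.

*The speed.* Assume (7). Applying (4) to the reference with $z=z'=w_k$ gives
$$\|\Delta w_k\|\le2\|N_k(w_k)-w_k\|+2h\|V_k(w_k)\|\le ch(1+\|w_k\|),$$
with $c$ independent of $h$ and $k$. Hence $1+\|w_k\|\le(1+ch)^k(1+\|z_0\|)$, and $M\le ce^{cT}(1+\|z_0\|)$.

Finally, for proximal activations, (8) gives $\|N_k(z)-z\|\le h\|D_k(z)\|$. This remains true with arbitrary subgradients in place of the gradients in $D_k$. Gradients of smooth functions grow at most linearly, and subgradients of Lipschitz functions are bounded. This proves (7). ∎

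### A.5 Proof of Proposition D

Let $J$ be the linear part of the affine map $V$. The scheme has the form (3), with $\widehat N$, $V-D/2$ and $J/2$ in place of $N_k$, $V_k$ and $C_k$.

Put $\varphi(s)=\dot Z(kh+s)$. Since $z=\widehat N(z+\frac h2D(z))$, the defect of $w_k=Z(kh)$ is at most the norm of
$$\int_0^h\varphi(s)\,ds-\tfrac h2\big(\varphi(0)+\varphi(h)\big)=\int_0^h\big(\tfrac h2-s\big)\big(\varphi'(s)-\varphi'(\tfrac h2)\big)\,ds.$$
This is $O(h^3)$, because $\ddot Z=(J-D'(Z))\dot Z$ is Lipschitz on $[0,T]$. Apply Lemma 1. ∎

### A.6 Proof of Theorem E

The implicit equations for $x_{k+1}$ and $y_{k+1}$ are contractions, with factors at most $h\|A\|^2/(2\theta)<1$ and $h/(2\eta)<1$. So the scheme is well defined.

For real-valued convex $f,g$, the subdifferential of $x\mapsto f(x)+g(b-Ax)$ is $\partial f(x)-A^\top\partial g(b-Ax)$ [10, Theorems 23.8 and 23.9]. Thus $(x^*,y^*)$ solves (1) exactly when some $\lambda^*$ satisfies
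$$-A^\top\lambda^*\in\partial f(x^*),\qquad-\lambda^*\in\partial g(y^*),\qquad Ax^*+y^*=b. \tag{9}$$
Fix such a point $z^*$, and put
$$R=\tfrac\theta hI-\tfrac12A^\top A\succ0,\qquad\rho=\tfrac\eta h+\tfrac12>1,\qquad H=\operatorname{diag}(R,\rho I,I/h).$$
Write $\langle a,a'\rangle_H=\langle a,Ha'\rangle$ and drop the index $k$ on increments. Let $r=r(z_{k+1})=\Delta\lambda/h$ and $\mu=\lambda_k+r-\Delta y$. The two proximal steps are equivalent to
$$-A^\top\mu-R\Delta x\in\partial f(x_{k+1}),\qquad-\mu-\rho\Delta y\in\partial g(y_{k+1}). \tag{10}$$

Applying monotonicity of the subdifferentials to (9) and (10), and adding, gives
$$\langle R\Delta x,x_{k+1}-x^*\rangle+\rho\langle\Delta y,y_{k+1}-y^*\rangle+\langle\mu-\lambda^*,r\rangle\le0.$$
Since $\mu=\lambda_{k+1}+(1-h)r-\Delta y$, this says
$$\langle\Delta z,z_{k+1}-z^*\rangle_H\le\langle\Delta y,r\rangle-(1-h)\|r\|^2.$$
Consequently,
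$$\begin{aligned}
\|z_k-z^*\|_H^2-\|z_{k+1}-z^*\|_H^2
&=\|\Delta z\|_H^2-2\langle\Delta z,z_{k+1}-z^*\rangle_H\\
&\ge\|\Delta x\|_R^2+(\rho-1)\|\Delta y\|^2+\|r-\Delta y\|^2+(1-h)\|r\|^2.
\end{aligned}$$

The sequence $z_k$ is therefore bounded, and summing over $k$ shows that $\Delta x,\Delta y,r\to0$. Subdifferentials have closed graphs, so by (10) any cluster point $z^\infty$ satisfies (9). Now take $z^*=z^\infty$. The distance $\|z_k-z^\infty\|_H$ is non-increasing and tends to zero along a subsequence. Hence $z_k\to z^\infty$. ∎
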